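# The Critical Size of a Time-Varying Network for Distributed Policy Evaluation with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a communication network makes on-policy temporal difference (TD) learning diverge. Each of $N$ agents has its own linear features and averages its weights with its neighbors after every $K$ local updates. For every periodic network we identify, up to constant factors, the largest step size at which the method converges on all problems. For the worst $B$-connected network with $N>B$, this step size has order

$$\frac{\min\{K,H\}}{H^2}+\frac{1}{HN\sqrt B},$$

where $H\approx(1-\gamma)^{-1/2}$ for discounted rewards and $H$ is a return time for average rewards. For every fixed symmetric network it has order $1/H$. Time-varying networks therefore have a critical size. Beyond it, agents that converge alone can diverge almost surely together, even if every round is connected, symmetric and doubly stochastic. Taking more local updates removes the limit, as does a small change to the TD error.

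**Index Terms:** MARL, time-varying communication, policy evaluation, TD learning, local updates, divergence

## I. Introduction

In consensus-based policy evaluation, agents alternate local TD updates with averaging over a network. On-policy linear TD learning converges for small step sizes, and doubly stochastic averaging never increases the Euclidean norm. It is natural to expect that the network affects only the speed and accuracy of learning.

The available guarantees leave this open. Crespo and Enyioha [1], extending Hairi, Zhang and Liu [2] to $B$-connected networks, require the product $\beta K$ of the step size and the number of local updates to be exponentially small in $NB$. A note in their Lemma 2 asks what size of time-varying network would actually rule out convergence.

We answer this question for learners whose features may differ, which includes agents running separate copies of one environment. Our main result gives the critical step size of each periodic network through a variational problem in the mixing matrices. Solving that problem shows that the critical size has order $1/(\beta H\sqrt B)$. Local updates play the opposite role to the one suggested by [1], [2]: the size limit disappears once $K$ is *larger* than a multiple of $\beta H^2$.

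Section II reviews earlier work and Section III sets up the problem. Section IV states the results, and Section V evaluates the critical step size for three classes of networks. The longer proofs are in the Appendix.

## II. Related Work

Finite-time bounds for distributed TD learning are known for a shared trajectory [1]–[3] and for separate trajectories [4], [5]. They give sufficient conditions on the step size. Under Markovian sampling these usually involve the mixing time or the conditioning of the features, as in the single-agent analysis of [6]. Guo and Hu [7] give an exact spectral test of mean-square stability for a given problem on a fixed network. For one agent, recent work reduces the dependence of the step size on the problem [8]–[10]. To our knowledge, no earlier result gives a sharp threshold in $N$, $B$ and $K$, or shows that time variation alone can destabilize on-policy TD learning.

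For least-mean-squares estimation, Tu and Sayed [11] showed that averaging after the local update preserves the stability of the individual agents. The algorithm studied here has that form, and our results show that the principle fails for TD learning.

Our energy estimate builds on the telescoping argument of Schapire and Warmuth [12], who analyzed a modified single-agent rule, TD\*, on arbitrary sequences. Theorem 3 uses a network version of their rule. A different implicit rule for average rewards appears in [13]. We also use a consensus estimate of Nedić et al. [14], Datko's passage from summability to exponential decay [15], and randomized directions in the spirit of Furstenberg [16]. The single-agent scale $1/H$ enters only as an endpoint. The contribution is the effect of the network.

## III. MARL Policy Evaluation Problem

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm. Products and absolute values of vectors in $\mathbb R^N$ are entrywise. The positive constants $c,C$ may change from line to line and depend only on $\eta$ in Assumption 4. We write $a\asymp b$ if $cb\le a\le Cb$.

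### A. Multi-Agent Reinforcement Learning Setting

A fixed joint policy induces a Markov chain $s_t$ on a finite global state space. Agent $i$ observes features $\phi^i_t=\phi^i(s_t)\in\mathbb R^n$ and a private reward $r^i_{t+1}$. The discount factor is $\gamma\in(0,1]$, and $\gamma=1$ denotes the average-reward setting.

The model of [1] has $\gamma=1$ and $\phi^1=\dots=\phi^N$. Separate copies of one environment correspond to $s=(s^1,\dots,s^N)$ and $\phi^i(s)=\phi(s^i)$.

### B. Problem

The network is a deterministic sequence of mixing matrices $A(1),A(2),\dots$. Put $A_t=A(l)$ if $t+1=lK$, and $A_t=I$ otherwise.

**Algorithm 1** (TD learning with local updates [1], [2]). Start from weights $w_0^i$ and $\mu^i_0=0$. For $t=0,1,\dots$, each agent computes

$$\delta^i_t=r^i_{t+1}-\mu^i_t+(\gamma\phi^i_{t+1}-\phi^i_t)^\top w^i_t,\qquad w^i_{t+1}=\sum_j (A_t)_{ij}\big(w^j_t+\beta\delta^j_t\phi^j_t\big).\tag{1}$$

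If $\gamma=1$, it sets $\mu^i_{t+1}=(1-\beta)\mu^i_t+\beta r^i_{t+1}$. Otherwise $\mu^i_t\equiv0$.

Let $W_t\in\mathbb R^{N\times n}$ have rows $w^i_t$. The *noiseless recursion* is (1) with $r=\mu=0$.

#### 1) Definitions and Assumptions

**Assumption 1.** The graphs are undirected, and the union of the graphs of any $B$ consecutive rounds is connected.

**Assumption 2.** The chain is irreducible and aperiodic.

**Assumption 3.** $|r^i_t|\le r_{\max}$.

**Assumption 4.** Each $A(l)$ is doubly stochastic. Its diagonal entries and its entries on edges are at least $\eta\in(0,1/8]$, and its other entries vanish.

**Assumption 5.** $\|\phi^i(s)\|\le1$, and each agent's feature matrix has full column rank. If $\gamma=1$, its range does not contain $\mathbf 1$.

**Assumption 6.** If $\gamma=1$, there is an integer $H\ge2$ such that each agent's feature vector vanishes at least once in any $H$ consecutive steps. If $\gamma<1$, nothing is assumed, and $H=\lceil(1-\gamma)^{-1/2}\rceil$.

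Assumptions 1–5 correspond to those of [1], [2]. Assumption 6 holds when relative values are measured from a reference state with return time at most $H$. In both settings $1-\gamma\le4/H^2$.

**Definition 1.** A *probe* is a finitely supported sequence of inputs $f_t\in\mathbb R^N$, $t\ge0$. Its response is

$$x_0=0,\quad y_t=x_t+f_t,\quad x_{t+1}=A_ty_t,\quad \Delta_t=x_{t+1}-y_t,\quad D_t=\|y_t\|^2-\|x_{t+1}\|^2,$$

with $\Delta_t=0$ for $t<0$. Put

$$\mathcal F^2=\sum_t\|f_t\|^2,\qquad \mathcal D=\sum_tD_t,\qquad \mathcal V^2=\sum_{t\in\mathbb Z}\sum_i\Big(\sum_{s=t}^{t+H-1}|\Delta^i_s|\Big)^2.$$

The *critical step size* of the network is

$$\beta_c=\min\Big\{\frac1H,\ \inf_{\mathcal V>0}\Big(\frac{\mathcal D}{\mathcal V^2}+\frac{\mathcal F}{\mathcal V}\Big)\Big\}.\tag{2}$$

Thus $\beta_c$ is small when a small input makes averaging move individual agents a long way while dissipating little energy.

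**Definition 2.** Expectations in this definition are stationary. Let $J^i=\mathbb E r^i_{t+1}$ if $\gamma=1$, and $J^i=0$ otherwise. Define

$$q_t(W)=\sum_i\Big[\big((\gamma\phi^i_{t+1}-\phi^i_t)^\top w^i\big)^2+(1-\gamma^2)\big(\phi^{i\top}_{t+1}w^i\big)^2\Big]\le4\|W\|^2.$$

Let $\lambda$ be the largest number with $\mathbb E q_t(W)\ge2\lambda\|W\|^2$ for all $W$. Assumptions 2 and 5 give $0<\lambda\le2$. Let $\tau\ge1$ be a time after which the chain is within $\lambda/8$ of stationarity in total variation, from every initial state.

The TD fixed point $w^\star$ is defined by $\sum_i\mathbb E\xi^i_t=0$, where

$$\xi^i_t=\phi^i_t\big(r^i_{t+1}-J^i+(\gamma\phi^i_{t+1}-\phi^i_t)^\top w^\star\big).$$

It exists and is unique because $\mathbb Eq_t(W)=2\sum_iw^{i\top}\mathbb E[\phi^i_t(\phi^i_t-\gamma\phi^i_{t+1})^\top]w^i$. Put $\sigma=2r_{\max}+2\|w^\star\|$ and $\zeta^2=N^{-1}\sum_i\|\mathbb E\xi^i_t\|^2$.

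## IV. Main Result and Convergence Analysis

**Theorem 1.** *Fix $\gamma$, $H$, $K$ and a network satisfying Assumptions 1 and 4.*

*(a) If $\beta\le c\beta_c$, then on every problem satisfying the remaining assumptions, Algorithm 1 obeys*

$$\begin{aligned}\frac1N\mathbb E\sum_i\|w^i_t-w^\star\|^2\le{}& CRe^{-t/M}\Big(\frac1N\sum_i\|w^i_0-w^\star\|^2+\sigma^2\Big)\\&+CR(\beta M)^2\big(\beta\tau\sigma^2+(\beta KBN^2\zeta)^2\big),\end{aligned}\tag{3}$$

*where $R=C(1+\beta/\beta_c^2)$ and $M=R(2/\beta+8\tau^2)/\lambda$.*

*(b) If the network is periodic and $\beta\ge C\beta_c$, there is such a problem, with $n\le3$, zero rewards and a common initial weight, on which*

$$\liminf_{t\to\infty}\frac1t\log\|W_t\|>0\quad\text{almost surely}.$$

By *convergence* we mean (3). Its second term is $O(\beta)$ as $\beta\to0$.

**Theorem 2.** *(a) Every network satisfying Assumptions 1 and 4 has*

$$\beta_c\ge c\Big(\frac{\min\{K,H\}}{H^2}+\frac1{HN\sqrt B}\Big).\tag{4}$$

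*For all $N>B\ge1$, some periodic network with symmetric matrices attains this bound up to a factor $C$, for all $K$ and $H$.*

*(b) Every fixed symmetric network has $\beta_c\asymp1/H$.*

*(c) Let $S$ be the cyclic shift on $N\ge3$ agents and let $0<\nu\le1/8$. The fixed network $A=\frac12I+(\frac14+\nu)S+(\frac14-\nu)S^\top$ has*

$$\beta_c\asymp\min\Big\{\frac1H,\ \frac K{\nu^2H^2}+\frac1{\nu NH}\Big\}.$$

**Remark 1 (critical size).** Let $CK/H^2\le\beta\le c/H$.

- If $N\le c/(\beta H\sqrt B)$, Algorithm 1 converges on every problem and every $B$-connected network.
- If $N\ge C/(\beta H\sqrt B)$ and $N>B$, it diverges almost surely on some problem and some $B$-connected network. On that same problem it converges for each agent alone and on every fixed symmetric network.
- Raising $K$ to $C\beta H^2$ restores convergence for all $N$ and $B$.

**Remark 2.** The size limit requires agents to see different feature vectors. With common features, mixing commutes with the local updates, so the noiseless recursion grows no faster than for one agent. With different features, Theorem 2(c) shows that approximate symmetry, which the experiments of [1] allow, cannot replace exact symmetry in Theorem 2(b).

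The instability arises because an agent bootstraps from a prediction that averaging then changes. It can be removed without extra communication.

**Theorem 3.** *Replace (1) by*

$$\tilde w^i_t=\sum_j(A_t)_{ij}w^j_t,\qquad w^i_{t+1}=\tilde w^i_t+\beta\phi^i_t\,\frac{r^i_{t+1}-\mu^i_t+\gamma\phi^{i\top}_{t+1}\tilde w^i_t-\phi^{i\top}_tw^i_t}{1-\beta\gamma\,\phi^{i\top}_{t+1}\phi^i_t}.\tag{5}$$

*Under Assumptions 1–5 alone, (3) holds with $R=C$ for all $\beta\le\eta/4$, all $\gamma\in(0,1]$ and all $N,B,K$.*

### A. Proof of Theorems 1 and 3

We first record three facts about the network.

**Lemma 1.** *Let $K'=\min\{K,H\}$ and $\chi=4N^2KB/\eta$. Every probe satisfies*

$$\eta\|\Delta_t\|^2\le D_t,\qquad \mathcal V^2\le\frac{2H^2}{K'}\sum_t\|\Delta_t\|^2,\qquad \mathcal D\le2\chi\mathcal F^2.\tag{6}$$

*In particular, $\beta_c\ge\eta K'/(2H^2)$.*

*Proof.* Write $A_t=\eta I+(1-\eta)P$ with $P$ doubly stochastic. The first bound follows from

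$$\|A_ty\|^2=\eta\|y\|^2+(1-\eta)\|Py\|^2-\eta(1-\eta)\|Py-y\|^2.$$

The second is Cauchy–Schwarz, since $H$ consecutive steps contain at most $\lceil H/K\rceil$ rounds.

By [14, Sec. 3], under Assumptions 1 and 4, any $B$ consecutive rounds multiply the squared norm of a zero-sum vector by at most $1-\eta/(2N^2)$. Hence

$$\|A_{t+k-1}\cdots A_tx\|\le\Big(1-\frac\eta{4N^2}\Big)^{\lfloor k/(KB)\rfloor}\|x\|\qquad(x\perp\mathbf 1),\tag{7}$$

and these factors sum to $\chi$ over $k\ge0$. Removing the mean of each $f_t$ preserves $\mathcal D$ and $\mathcal V$ and does not increase $\mathcal F$. After doing so, Young's convolution inequality gives

$$\mathcal D=\sum_t(\|y_t\|^2-\|x_t\|^2)\le2\sum_t\langle y_t,f_t\rangle\le2\chi\mathcal F^2.\qquad■$$

Call an algorithm *$R$-stable* if its noiseless recursion, from any starting time $t_0$ and along any trajectory, satisfies

$$\sup_{t\ge t_0}\|W_t\|^2+\sum_{t\ge t_0}\big(\beta q_t(W_t)+\|W_{t+1}-W_t\|^2\big)\le R\|W_{t_0}\|^2.\tag{8}$$

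**Lemma 2.** *If $\beta\le c\beta_c$, Algorithm 1 is $C(1+\beta/\beta_c^2)$-stable. If $\beta\le\eta/4$, rule (5) is $C$-stable, without Assumption 6.*

**Lemma 3.** *For either algorithm with $\beta\le1/2$, $R$-stability implies (3).*

These two lemmas prove Theorem 1(a) and Theorem 3. Theorem 1(b) is proved next.

### B. Divergence

Extend the periodic network to all $t\in\mathbb Z$. A *pattern* for $\beta\in(0,1)$ consists of finitely supported sequences $p_t,x_t\in\mathbb R^N$ and $\psi_t\in\{0\}\cup\{\pm1\}^N$, with $\psi\not\equiv0$. We require that $p_t=\psi_t=0$ at least once in any $H$ consecutive steps, and that

$$x_{t+1}=A_t(x_t+\beta\psi_t\delta_t),\qquad \delta_t=\gamma(p_{t+1}+\psi_{t+1}x_t)-(p_t+\psi_tx_t).\tag{9}$$

Its *gain* is $G=\sum_t\langle\delta_t,p_t\rangle$. Equation (9) is TD learning with features $(p,\psi)$ and the first weight frozen at $1$. A positive gain means that the updates would increase that weight.

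**Lemma 4.** *There is an absolute constant $H_0$ such that, if $H\ge H_0$, some $\beta\le C\beta_c$ admits a pattern with $G>0$.*

**Lemma 5.** *If $\beta$ admits a pattern with $G>0$, the conclusion of Theorem 1(b) holds at step size $2\beta$.*

*Proof of Theorem 1(b).* With zero rewards, multiplying the features by $a\le1$ has the same effect as multiplying $\beta$ by $a^2$. It therefore suffices to obtain divergence at one step size below $C\beta_c$. For $H\ge H_0$, apply Lemmas 4 and 5.

For $H<H_0$, Lemma 1 gives $\beta_c\ge c$. Take two states with common scalar features $0$ and $1$. The first moves to either state with probability $1/2$, and the second returns to the first. At $\beta=3$, each visit to the second state multiplies the common weight by $-2$. ■

## V. Examples and Validation

This section proves Theorem 2. The upper bounds on $\beta_c$ use the following test.

Let $y(l)\in\mathbb R^N$ be a bounded sequence indexed by rounds, and put

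$$f(l)=y(l)-A(l-1)y(l-1),\quad \Delta(l)=(A(l)-I)y(l),\quad D(l)=\|y(l)\|^2-\|A(l)y(l)\|^2.$$

Let $\mathcal I$ be a set of $m$ agents. Suppose that, in long-run average over $l$,

$$\sum_{i\in\mathcal I}|\Delta^i(l)|\ge ma,\qquad D(l)\le md,\qquad \|f(l)\|^2\le m\varphi^2.$$

Then

$$\beta_c\le\frac{Kd}{H^2a^2}+\frac{\varphi}{Ha}.\tag{10}$$

To see this, reproduce $y(1),\dots,y(L)$ by a probe that spreads $f(l)$ evenly over the $K$ steps leading to round $l$, with $f(1)=y(1)$. As $L\to\infty$, we have $\mathcal D\le Lmd+o(L)$ and $\mathcal F^2\le Lm\varphi^2/K+o(L)$. Cauchy–Schwarz gives $\mathcal V^2\ge LmH^2a^2/K-o(L)$, and (10) follows.

### A. Time-varying networks

If $K>H$, Lemma 1 gives $\beta_c\asymp1/H$, in agreement with all three parts of Theorem 2. Assume from now on that $K\le H$. Then (6) gives $\mathcal D/\mathcal V^2\ge\eta K/(2H^2)$ and $\mathcal F/\mathcal V\ge\eta/(4HN\sqrt B)$, proving (4).

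For the matching example we may assume that $N$ exceeds an absolute constant, since otherwise $\beta_c\le1/H$ suffices. Let $m=\lfloor N/(B+1)\rfloor$ and $N'=m(B+1)>N/2$.

*The network.* Seat $N'$ agents on the ring $\mathbb Z_{N'}$. In round $l$, the occupants of seats $k\equiv l\pmod{B+1}$ are *couriers*. The courier in seat $k$ is linked to the occupant of $k+1$ with weight $1/2$, and to the occupant of $k-1$ with weight $1/4$. After the round, the occupants of $k$ and $k+1$ exchange seats. The same $m$ agents are therefore always the couriers.

Any remaining agents form a path with weights $1/4$. Once every $B$ rounds, one end of this path is linked to the occupant of seat $0$ with weight $1/8$. Diagonal entries complete the row sums and are at least $1/8$.

The matrices are symmetric and periodic. During $B$ rounds, a courier starting in seat $k$ meets the initial occupants of seats $k-1,k+1,\dots,k+B$. The last of these also meets the next courier, so the network is $B$-connected.

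*The test sequence.* Let $\alpha=2\pi/N'$ and $g(z)=\cos\alpha z$, and put

$$e(z)=2g(z-\tfrac12)-g(z-\tfrac32)-g(z+\tfrac12),\qquad |e(z)|\le\alpha^2.$$

Define $y(l)$ by assigning

- $g(k-\frac12)$ to the courier in seat $k$;
- $g(z+\frac12)+\frac{B+1-j}{B}e(z)$ to the occupant of seat $z=k+j$, for $1\le j\le B$;
- $1$ to every agent off the ring.

Seat $k+1$ holds $2g(k+\frac12)-g(k-\frac12)$, so the link of weight $1/2$ moves both of its ends to $g(k+\frac12)$. If only these links acted, every agent would end within $\alpha^2/B$ of its next assigned value. Values differ by at most $\alpha^2/B$ across links of weight $1/4$, and by at most $2\alpha^2$ across the occasional link of weight $1/8$. Hence $\|f(l)\|^2$ has average at most

$$C(N'\alpha^4/B^2+\alpha^4/B)\le Cm\alpha^4/B.$$

Since $I-A^2\preceq2(I-A)$ for symmetric $A$,

$$D(l)\le2\sum_{i<j}A_{ij}(l)\big(y^i(l)-y^j(l)\big)^2\le Cm\alpha^2.$$

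Finally, a courier has $\Delta^i(l)=g(k+\frac12)-g(k-\frac12)+O(\alpha^2)$. Over a lap of $N'$ rounds, the absolute values sum to at least $2-O(\alpha)\ge1$. Apply (10) to the couriers with $a=1/N'$, $d=C\alpha^2$ and $\varphi=C\alpha^2/\sqrt B$. This proves (a).

### B. Fixed networks

Let $A$ be normal, and let $F_l$ be the sum of the $K$ inputs leading to round $l$. Then $\sum_l\|F_l\|^2\le K\mathcal F^2$, and the values before mixing obey $y(l)=Ay(l-1)+F_l$. Along an eigenvector with eigenvalue $\vartheta\ne1$, Young's inequality gives

$$\sum_l|\hat y(l)|^2\le(1-|\vartheta|)^{-2}\sum_l|\hat F_l|^2.\tag{11}$$

The eigenvalue $1$ does not contribute to $\Delta$.

If $A$ is symmetric, then $\vartheta\ge2\eta-1$, so $|1-\vartheta|\le(1-|\vartheta|)/\eta$. Thus $\sum_t\|\Delta_t\|^2\le K\mathcal F^2/\eta^2$, and (6) proves (b).

In (c), the eigenvalues are $\vartheta=\cos^2(\theta/2)+2\mathrm i\nu\sin\theta$ for $\theta\in\frac{2\pi}N\mathbb Z$. With $s=\sin(\theta/2)$,

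$$s^2\le1-|\vartheta|^2\le2s^2,\qquad |1-\vartheta|^2\le s^4+16\nu^2s^2.$$

By (11) and (6),

$$\sum_t\|\Delta_t\|^2\le4K\mathcal F^2+16\nu^2\mathcal D\le CK(1+\nu^2N^2)\mathcal F^2.$$

The first inequality gives $\beta_c\ge c\min\{1/H,K/(\nu H)^2\}$. The second gives $\beta_c\ge c\min\{1/H,1/(\nu NH)\}$.

Conversely, let $\vartheta$ correspond to $\theta=2\pi/N$, and take $y^k(l)=\operatorname{Re}[(\vartheta/|\vartheta|)^le^{\mathrm i\theta k}]$. Then $Ay(l)=|\vartheta|y(l+1)$ and $\|y(l)\|^2=N/2$. So (10) applies to all agents with $a=|1-\vartheta|/2\ge c\nu/N$ and $d,\varphi\le C/N^2$. This proves (c). ■

## VI. Concluding Remarks

For heterogeneous TD learners, the network affects stability as well as accuracy, and (2) measures that effect up to constants. Time variation creates a size limit that fixed symmetric networks do not have. More local updates, or rule (5), remove it.

The thresholds are worst-case statements over problems, and the divergent problems are built for the given network. Theorem 1(b) requires periodicity, and (4) is shown to be sharp only for $N>B$. The corresponding law for independently drawn random graphs remains open.

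## Appendix

### A. Proof of Lemma 2

Consider the noiseless recursion. Put $u^i_t=\phi^{i\top}_tw^i_t$, $v^i_t=\phi^{i\top}_{t+1}w^i_t$ and $h_t=u_{t+1}-v_t$.

*Algorithm 1.* Take $c\le1/2$, so that $\beta\le1/(2H)$. Let $Y_t$ be the weights after the local update. Put $\Delta_t=W_{t+1}-Y_t$ and $D_t=\|Y_t\|^2-\|W_{t+1}\|^2$. Since $\delta_t=\gamma v_t-u_t$,

$$\|Y_t\|^2-\|W_t\|^2\le2\beta\langle\delta_t,u_t\rangle+\beta^2\|\delta_t\|^2=\beta\gamma^2\|v_t\|^2-\beta\|u_t\|^2-\beta(1-\beta)\|\delta_t\|^2.$$

Therefore $V_t=\|W_t\|^2-\beta\|u_t\|^2\ge\frac12\|W_t\|^2$ satisfies

$$V_{t+1}-V_t\le-D_t-\tfrac\beta2\big(q_t(W_t)+\|h_t\|^2\big)-2\beta\langle v_t,h_t\rangle.$$

Fix $T\ge t_0+H$. With sums over $[t_0,T)$, put

$$\mathcal E=\sum\big(q_t(W_t)+\|h_t\|^2\big),\qquad X=\|W_T\|^2+\sum D_t+\beta\mathcal E.$$

Using $|h^i_t|\le\beta|\delta^i_t|+\|\Delta^i_t\|$, we obtain

$$\tfrac12X\le\|W_{t_0}\|^2+2\beta^2\sum_t\|v_t\|\|\delta_t\|+2\beta\sum_{t,i}|v^i_t|\,\|\Delta^i_t\|.\tag{12}$$

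We next bound $v$. The identity $v_t-v_{t-1}=\delta_t+h_{t-1}+(1-\gamma)v_t$ gives the first of

$$\sum_{t_0<t<T}\|v_t-v_{t-1}\|^2\le3\mathcal E,\qquad \sum_t\|v_t\|^2\le6H^2\mathcal E.\tag{13}$$

For $\gamma<1$, the second follows from $1-\gamma^2\ge H^{-2}$. For $\gamma=1$, each $t$ is at distance less than $H$ from a zero of $v^i$ in $[t_0,T)$. Summing increments from that zero and applying Cauchy–Schwarz gives the bound.

Let $m^i_t$ be the maximum of $|v^i_s|$ over $[t,t+H)\cap[t_0,T)$, or zero if this set is empty. On a full window of $H$ steps,

$$\max_s(v^i_s)^2\le\frac2H\sum_s(v^i_s)^2+2H\sum_s(v^i_s-v^i_{s-1})^2,$$

where only increments inside the window occur. Bound each truncated window by the first or last full window. Each time is then counted at most $3H$ times, so (13) gives $\sum_t\|m_t\|^2\le CH^2\mathcal E$. Consequently

$$\sum_{s,i}|v^i_s|\,\|\Delta^i_s\|\le\frac1H\sum_{t,i}m^i_t\sum_{s\in[t,t+H)\cap[t_0,T)}\|\Delta^i_s\|\le C\sqrt{\mathcal E}\,\mathcal V.\tag{14}$$

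Here $\mathcal V$ belongs to the matrix-valued probe with inputs $Y_{t_0}$ at time $t_0$ and $Y_t-W_t$ for $t_0<t<T$, with row norms replacing absolute values. This probe reproduces the run up to time $T$. It has $\mathcal D\le X$ and $\mathcal F^2\le2\|W_{t_0}\|^2+2\beta^2\mathcal E$.

By (2), every scalar probe satisfies $\mathcal V^2\le2\mathcal D/\beta_c+4\mathcal F^2/\beta_c^2$. Multiply the matrix-valued probe by a standard Gaussian vector in $\mathbb R^n$. This preserves $\mathcal D$ and $\mathcal F^2$ in expectation. By Jensen's inequality, it retains at least a fraction $2/\pi$ of $\mathcal V^2$ in expectation. Since $\beta\le\beta_c$, it follows that

$$\beta\mathcal V^2\le C\frac{\beta}{\beta_c}X+C\frac\beta{\beta_c^2}\|W_{t_0}\|^2.$$

By (13) and (14), the last two terms of (12) total at most $C\beta HX+\frac18X+C\beta\mathcal V^2$. Since $H\le1/\beta_c$, a sufficiently small $c$ gives

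$$X\le C(1+\beta/\beta_c^2)\|W_{t_0}\|^2.$$

For $T<t_0+H$, use $\|W_T\|\le(1+2\beta)^H\|W_{t_0}\|\le e\|W_{t_0}\|$. Together with $\|W_{t+1}-W_t\|^2\le2\beta^2\|\delta_t\|^2+2D_t/\eta$, this proves (8).

*Rule (5).* The fraction in (5) equals $\delta^i_t$, where now $\delta_t=\gamma u_{t+1}-u_t$. With $\Delta_t=(A_t-I)W_t$, Lemma 1 gives

$$\|W_{t+1}\|^2\le\|W_t\|^2-\eta\|\Delta_t\|^2+2\beta\langle\delta_t,u_t\rangle+2\beta\|\delta_t\|\|\Delta_t\|+\beta^2\|\delta_t\|^2.$$

Use $2\langle\delta_t,u_t\rangle=\gamma^2\|u_{t+1}\|^2-\|u_t\|^2-\|\delta_t\|^2$ and $2\|\delta_t\|\|\Delta_t\|\le\frac12\|\delta_t\|^2+2\|\Delta_t\|^2$. For $\beta\le\eta/4$, the quantity $\|W_t\|^2-\beta\gamma^2\|u_t\|^2\ge\frac12\|W_t\|^2$ decreases at each step by at least

$$\beta(1-\gamma^2)\|u_t\|^2+\tfrac\beta4\|\delta_t\|^2+\tfrac\eta2\|\Delta_t\|^2.$$

Since $\|v_t-u_{t+1}\|\le\|W_{t+1}-W_t\|\le\|\Delta_t\|+\beta\|\delta_t\|$, summing proves (8). ■

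### B. Proof of Lemma 3

First consider the noiseless recursion, conditionally on the history up to $t_0$. By the choice of $\tau$,

$$\lambda\mathbb E\|W_t\|^2\le\mathbb Eq_{t+\tau}(W_t)\le2\mathbb Eq_{t+\tau}(W_{t+\tau})+8\tau\sum_{s=t}^{t+\tau-1}\mathbb E\|W_{s+1}-W_s\|^2.$$

Summing and using (8) shows that $\Sigma_t=\sum_{s\ge t}\mathbb E\|W_s\|^2$ is at most $M\mathbb E\|W_t\|^2$. Hence $\Sigma_{t+1}\le(1-1/M)\Sigma_t$. If $t-t_0\ge M$, then (8) also gives $\mathbb E\|W_t\|^2\le R\Sigma_{t-\lfloor M\rfloor}/M$. Therefore

$$\mathbb E\|W_t\|^2\le Re^{1-(t-t_0)/M}\|W_{t_0}\|^2.\tag{15}$$

For $t-t_0<M$, this follows directly from (8).

Now restore the rewards. Let $E_t$ and $\Xi_t$ have rows $w^i_t-w^\star$ and $\xi^i_t$. Define

$$Z_0=0,\qquad Z_{t+1}=(1-\beta)A_tZ_t+\beta A_t\Xi_t,$$

omitting the second $A_t$ for rule (5). Substitution shows that $E_t-Z_t$ follows the noiseless recursion with an additive input. This input is known at time $t+1$ and has norm at most

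$$C\beta\big(\|Z_t\|+\|Z_{t+1}\|+\|\mu_t-J\|\big).\tag{16}$$

Split $\Xi_t$ into its stationary mean and a centered part. The rows of the mean sum to zero, so by (7) it contributes at most $\beta\chi\zeta\sqrt N$ to $\|Z_t\|$.

The centered part has norm at most $2\sigma\sqrt N$. Its conditional mean given the history up to $t-k$ has norm at most $2\sigma\sqrt N\,2^{-\lfloor k/\tau\rfloor}$. The coefficient of $\Xi_s$ in $Z_t$ is deterministic, with operator norm at most $\beta(1-\beta)^{t-1-s}$. Expanding the square therefore gives

$$\mathbb E\|Z_t\|^2\le CN\big(\beta\tau\sigma^2+(\beta\chi\zeta)^2\big).$$

The same calculation gives $\mathbb E\|\mu_t-J\|^2\le CN\sigma^2\big((1-\beta)^{2t}+\beta\tau\big)$.

Apply (15) to $E_0$ and to each input (16), and add the results by Minkowski's inequality. The bounds $\sum_ke^{-k/(2M)}\le3M$ and $1/M\le\beta$ yield (3). ■

### C. Proof of Lemma 4

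For a pattern, put $u=p+\psi x$, and let $D_t$ be the squared norm lost by mixing in (9). Since $x$ is finitely supported,

$$\sum_t\big(2\beta\langle\psi_t\delta_t,x_t\rangle+\beta^2\|\psi_t\delta_t\|^2-D_t\big)=0.$$

Hence

$$G\ge\sum_t\langle\delta_t,u_t\rangle-\frac1{2\beta}\sum_tD_t.\tag{17}$$

Let $H'\in[H/2,H]$ be a multiple of $4$. The step sizes chosen below are at most an absolute constant times $1/H$. A large $H_0$ therefore ensures $\beta<1$ and $\gamma\ge1/2$.

**Case 1: $\beta_c\ge1/(16H)$.** Give all agents the same scalar sequences, so that $D_t=0$. On $[0,H']$ let

$$u_t=\sin(\pi t/H')\big(1+(-1)^t/H'\big).$$

Take $\psi_0=\psi_{H'}=0$, and signs in between with $\psi_t\psi_{t+1}=(-1)^t$. Define

$$\delta_t=\frac{\gamma u_{t+1}-u_t}{1+\beta\gamma\psi_t\psi_{t+1}},\qquad x_0=0,\qquad x_{t+1}=x_t+\beta\psi_t\delta_t,\qquad p=u-\psi x.$$

Repeat this block once with $\psi$ negated, which returns $x$ to zero. The result is a pattern.

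Replacing $\psi_t\psi_{t+1}$ by $(-1)^t$ in the two end terms can only decrease $\sum\delta_tu_t$. Also,

$$2(\gamma u_{t+1}-u_t)u_t=\gamma\big(u_{t+1}^2-u_t^2-(u_{t+1}-u_t)^2\big)-2(1-\gamma)u_t^2.$$

Over one block, therefore,

$$\begin{aligned}2(1-\beta^2\gamma^2)\sum\delta_tu_t&\ge2\beta\gamma^2\sum(-1)^tu_t^2-2\sum(u_{t+1}-u_t)^2-4(1-\gamma)\sum u_t^2\\&\ge2\beta\gamma^2-\frac{72}{H'}-\frac{16}H.\end{aligned}$$

Here we used $\sum(-1)^tu_t^2=1$, $|u_{t+1}-u_t|\le6/H'$ and $\sum u_t^2\le H'$. By (17), $G>0$ for $\beta=C/H$.

**Case 2: $\beta_c<1/(16H)$.** Choose a probe with $\omega=\mathcal D/\mathcal V^2+\mathcal F/\mathcal V<2\beta_c$. We may assume that its response is finitely supported. Indeed, after removing the means of the inputs, $x_t\to0$ by (7). An extra input $-x_T$ at a late time $T$ then changes $\omega$ arbitrarily little.

*Step 1: use inputs only at even times.* Keeping only the $\Delta_t$ of one parity retains at least half of $\mathcal V$, by the triangle inequality. Call this parity odd. Remove each odd input $f_t$ and add $A_tf_t$ to $f_{t+1}$. This leaves $y_t$ unchanged at even times and changes it by $-f_t$ at odd times.

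Let $\mathcal F',\mathcal D',\mathcal V'$ refer to the new probe, with only odd times counted in $\mathcal V'$. Since $\mathcal F/\mathcal V<1/(8H)$,

$$\mathcal F'^2\le2\mathcal F^2,\qquad \mathcal D'\le2\mathcal D+2\mathcal F^2,\qquad \mathcal V'\ge\mathcal V/2-2H\mathcal F\ge\mathcal V/4.$$

From now on $f,x,\Delta$ refer to the new probe, extended by zero to $t<0$.

*Step 2: choose a slowly varying prediction.* Put

$$S_t=\sum_{s\in[t,t+H),\ s\text{ odd}}|\Delta_s|,\qquad Q_t=\sum_{s=t-H+1}^tS_s.$$

Then $\sum_{t\text{ odd}}\langle Q_t,|\Delta_t|\rangle=\mathcal V'^2$. In $\ell^2$ over time, $Q$ has norm at most $H\mathcal V'$, and its increments $S_t-S_{t-H}$ have norm at most $2\mathcal V'$.

Let $U_t=\theta\sin^2(\pi(t-t_*)/H')\,Q_t$, where $\theta=1/3000$ and $t_*$ is odd. Shifting $t_*$ by the even number $H'/2$ exchanges $\sin^2$ and $\cos^2$. We can thus choose $t_*$ so that

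$$\sum_{t\text{ odd}}\langle U_t,|\Delta_t|\rangle\ge\frac\theta2\mathcal V'^2,\quad \sum_t\|U_t\|^2\le\theta^2H^2\mathcal V'^2,\quad \sum_t\|U_{t+2}-U_t\|^2\le(18\theta\mathcal V')^2.\tag{18}$$

*Step 3: define the pattern.* At odd times, set $\psi_t=0$ and $u_t=U_t$. At even times, set

$$\psi_t=-\operatorname{sign}\Delta_{t-1},\qquad d_t=\psi_tf_t/\beta,\qquad u_t=\gamma U_{t+1}-d_t.$$

Here $\operatorname{sign}0=1$, and $\psi$ is set to zero outside a long interval containing all supports. Let $p=u-\psi x$. The formula for $\delta_t$ in (9) gives

$$\delta_t=d_t\quad(t\text{ even}),\qquad \delta_t=\gamma\big(\gamma U_{t+2}-d_{t+1}+|\Delta_t|\big)-U_t\quad(t\text{ odd}).$$

Thus $\beta\psi_t\delta_t=f_t$ at all times, and (9) holds. Moreover, $p_t=\psi_t=0$ for $t\equiv t_*\pmod{H'}$.

For odd $t$, the times $t$ and $t+1$ together contribute

$$\gamma\langle U_t,|\Delta_t|\rangle+\langle U_t,\gamma^2U_{t+2}-U_t\rangle+\gamma\langle d_{t+1},U_{t+2}-U_t\rangle-\|d_{t+1}\|^2$$

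to $\sum\langle\delta,u\rangle$. Summed over odd $t$, the second term equals $-(1-\gamma^2)\sum\|U_t\|^2-\frac{\gamma^2}2\sum\|U_{t+2}-U_t\|^2$. Bound the third using $2|ab|\le a^2+b^2$. By (18),

$$\sum_t\langle\delta_t,u_t\rangle\ge\Big(\frac\theta4-332\theta^2\Big)\mathcal V'^2-\frac{3\mathcal F'^2}{2\beta^2}.$$

Now (17) gives $G\ge c_0\mathcal V^2-4\mathcal F^2/\beta^2-\mathcal D/\beta$, with an absolute constant $c_0>0$. This is positive for $\beta=C\omega$. ■

### D. Proof of Lemma 5

Shift the pattern by whole periods so that it is supported in $(0,L)$, where $L\ge KB$ is a multiple of the period of $A_t$.

*Step 1: an expanding cycle.* Let $\Pi_\epsilon$ be the noiseless map from time $0$ to $L$ with features $(\epsilon p^i_t,\psi^i_t)$. It acts on pairs $(z,x)\in\mathbb R^N\times\mathbb R^N$.

At $\epsilon=0$, the vector $z$ is only mixed. Its mean is preserved, and the rest strictly contracts by (7). Each local update multiplies $x^i$ by $1+\beta\psi^i_t(\gamma\psi^i_{t+1}-\psi^i_t)\in[-1,1]$. At the last time with $\psi_t\ne0$, all these factors equal $1-\beta$. So $\Pi_0$ fixes $(\mathbf 1,0)$ and strictly contracts its orthogonal complement. The same holds if the cycle starts at any other network time.

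The simple eigenvalue $1$ continues to an eigenvalue $\rho(\epsilon)$. In the coordinates $(\epsilon z,x)$, the map is polynomial in $\epsilon^2$, and the local increment of the first coordinate is $\epsilon^2\beta p_t\delta_t$. At $\epsilon^2=0$, this map is block triangular with the same diagonal blocks as $\Pi_0$. Its orbit from $(\mathbf 1,0)$ is exactly (9). Hence $(\mathbf 1,0)$ is a right eigenvector and $(\mathbf 1/N,0)$ is a left eigenvector. First-order perturbation gives

$$\rho(\epsilon)=1+\epsilon^2\beta G/N+O(\epsilon^4).$$

*Step 2: cycles in several directions.* An aperiodic chain cannot stay in phase with the network, so we must limit the losses out of phase. For a unit vector $e\in\mathbb R^2$, an *$e$-cycle* uses features $(\epsilon p^i_te,\psi^i_t)\in\mathbb R^3$. Write $W=(Z,x)$ with $Z\in\mathbb R^{N\times2}$, and put

$$\bar z=Z^\top\mathbf 1/\sqrt N,\qquad \mathcal K=\{W\ne0:\|W\|\le2\|\bar z\|\}.$$

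An $e$-cycle preserves the component of $\bar z$ orthogonal to $e$. If it starts at a multiple of $L$, it applies $\Pi_\epsilon$ to $(Ze,x)$.

By Step 1 and compactness, we can fix a small $\epsilon>0$ such that:

1. all features have norm less than $\sqrt2$, and $\rho=\rho(\epsilon)>1$;
2. every $e$-cycle, started at any time, maps $\mathcal K$ into its interior and, on $\mathcal K$, multiplies $\|\bar z\|$ by more than $1/2$;
3. $\rho$ has a unit left eigenvector $\Lambda$ at distance less than $1/8$ from $(\mathbf 1/\sqrt N,0)$.

These conditions are open in $p$. After a small perturbation, all entries of $p_t$ are nonzero at some time with $\psi_t\neq0$.

*Step 3: the chain.* Take an even $m\ge4$, an integer $k\ge1$, and directions $e_j=(\cos\frac{\pi j}m,\sin\frac{\pi j}m)$ for $0\le j<m$. The chain starts at a root state with zero features. It stays there with probability $1/2$. Otherwise it chooses $j$ uniformly and follows a deterministic loop of length $kL$ back to the root, consisting of $k$ consecutive $e_j$-cycles.

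This chain is irreducible and aperiodic. Each agent's features span $\mathbb R^3$ and vanish at least once in any $H$ steps. Start all agents at $(1,0,0)$, so that $W_0\in\mathcal K$. Waiting at the root preserves both $\mathcal K$ and $\bar z$.

Call a loop *bad* if $e_j$ makes an angle less than $\pi/(2m)$ with the line through $\bar z$. This has conditional probability at most $1/m$. Every loop multiplies $\|\bar z\|$ by at least $2^{-k}$. A loop that is not bad multiplies it by at least $\sin(\pi/(2m))\ge1/m$, because of the preserved component.

Call a loop *good* if it starts at a multiple of $L$ and $|e_j^\top\bar z|\ge\|\bar z\|/2$. The directions form orthogonal pairs, so the latter condition has conditional probability at least $1/2$. At the start of a good loop,

$$|\langle\Lambda,(Ze_j,x)\rangle|\ge\|\bar z\|/2-\|W\|/8\ge\|\bar z\|/4.$$

The loop multiplies this inner product by $\rho^k$, and hence multiplies $\|\bar z\|$ by at least $\rho^k/8$.

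The starting times of the loops form an irreducible random walk modulo $L$. Almost surely, a fraction $1/L$ of them are multiples of $L$. By the strong law for bounded martingale differences, the lower limit of the average increase of $\log\|\bar z\|$ per loop is almost surely at least

$$k\Big(\frac{\log\rho}{2L}-\frac{\log2}m\Big)-\log(8m).$$

Choose $m$ and then $k$ so that this is positive. The number of loops grows linearly in time, and within a loop $\|W\|$ can grow by only a bounded factor. Hence $\liminf_t t^{-1}\log\|W_t\|>0$ almost surely.

Finally, divide the features by $\sqrt2$ and double the step size. The recursion is unchanged, and Assumption 5 holds. ■

**Remark 3.** Mean-square divergence also occurs for identical agents running independent copies of one chain. Give that chain $mN$ loops, one for each direction and each agent's feature sequence. With probability $(2mN)^{-N}$, every agent immediately enters its own loop in direction $e_0$. Thus $\mathbb E\|W_{rkL}\|^2\ge c\big((2mN)^{-N}\rho^{2k}\big)^r$, which tends to infinity with $r$ when $k$ is large.

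## References

[1] M. Crespo and C. Enyioha, "Fully distributed policy evaluation with local agent updates over time-varying communication network."

[2] Hairi, Z. Zhang, and J. Liu, "Sample and communication efficient fully decentralized MARL policy evaluation via a new approach: Local TD update," in *AAMAS*, 2024, arXiv:2403.15935.

[3] T. T. Doan, S. T. Maguluri, and J. Romberg, "Finite-time performance of distributed temporal difference learning with linear function approximation," arXiv:1907.12530, 2019.

[4] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated stochastic approximation under Markov noise and heterogeneity: Applications in reinforcement learning," arXiv:2206.10185, 2022.

[5] R. Liu and A. Olshevsky, "Distributed TD(0) with almost no communication," arXiv:2305.16246, 2023.

[6] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," in *Conference on Learning Theory*, 2019, pp. 2803–2830.

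[7] X. Guo and B. Hu, "Exact formulas for finite-time estimation errors of decentralized temporal difference learning with linear function approximation," arXiv:2204.09801, 2022.

[8] W.-C. Lee and F. Orabona, "A robust $\widetilde{\mathcal O}(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation," arXiv:2506.01052, 2025.

[9] Y. Li, M. Schmidt, R. Babanezhad, and S. Vaswani, "Towards parameter-free temporal difference learning," arXiv:2603.02577, 2026.

[10] Z. Kobeissi and É. Berthier, "Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples," arXiv:2606.05967, 2026.

[11] S.-Y. Tu and A. H. Sayed, "Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks," *IEEE Transactions on Signal Processing*, vol. 60, no. 12, pp. 6217–6234, 2012.

[12] R. E. Schapire and M. K. Warmuth, "On the worst-case analysis of temporal-difference learning algorithms," *Machine Learning*, vol. 22, pp. 95–121, 1996.

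[13] H. Kim, D. D. Cho, and E. Laber, "Implicit updates for average-reward temporal difference learning," arXiv:2510.06149, 2025.

[14] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Transactions on Automatic Control*, vol. 54, no. 11, pp. 2506–2517, 2009, arXiv:0711.4179.

[15] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM Journal on Mathematical Analysis*, vol. 3, no. 3, pp. 428–445, 1972.

[16] H. Furstenberg, "Noncommuting random products," *Transactions of the American Mathematical Society*, vol. 108, pp. 377–428, 1963.
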